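# A Determinant Proof of the System Level Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system level parameterization of Wang, Matni and Doyle describes by affine equations all closed loop responses achievable by internally stabilizing controllers. It also implements each response with a controller built from four stable filters. We give a short, self-contained proof of this theorem in its original setting: finite dimensional, discrete time, linear time invariant plants with no feedthrough from control to measurement. The original proof certifies the implementation by computing sixteen closed loop transfer matrices. We replace that computation by one cancellation. If $\mathbf R$ is the response of the $n$-dimensional state to a state disturbance, then the loop inside the controller multiplies the characteristic polynomial by $\det(z^2\mathbf R)$, and the loop through the plant divides it by $\det\mathbf R$. The closed loop eigenvalues are therefore those of the four filters, together with $2n$ zeros.

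#### Preliminaries & Notation

Boldface letters stand for signals and real-rational transfer matrices, and plain letters for vectors and constant matrices. Inverses and determinants of transfer matrices are taken over the field of rational functions of $z$. For a square matrix $X$ we write $\chi(X)=\det(zI-X)$, and we call $X$ stable if all roots of $\chi(X)$ lie in $|z|<1$. The proper transfer matrices with all poles in $|z|<1$ form the set $\mathcal{RH}_\infty$, and its strictly proper members form $\frac1z\mathcal{RH}_\infty$.

## I. Introduction

The stabilizing controllers of a linear plant do not in general form a convex set, but the closed loop responses they produce do. The Youla parameterization [1] exhibits this convexity through a coprime factorization of the plant. Wang, Matni and Doyle [2, Theorem 2] showed that the achievable responses can instead be described by affine equations in the state space data. They also gave an internally stabilizing implementation whose blocks are read off from the response, so that a sparse response yields a sparse implementation. This theorem is the basis of system level synthesis [3].

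The delicate claim is the one about the implementation. Its realization is generally not minimal, so the controller's transfer matrix alone does not rule out unstable hidden modes. The proof in [2], followed in [3], injects four perturbations and argues that these account for all others. It then solves for four internal signals and inspects the resulting sixteen transfer matrices.

Later work has simplified other parts of the theorem. Zheng, Furieri, Kamgarpour and Li [4] showed by a state space argument that a stable response implies internal stability, provided the controller realization is stabilizable and detectable. Tseng [5] derived the parameterization from the fact that the matrix of all closed loop maps is a two-sided inverse of the matrix of loop equations. His is the simplest treatment we know, and our necessity argument is essentially his. Internal stability is still certified there by showing that every map from a perturbation to a signal is stable.

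We compute the closed loop characteristic polynomial instead. The tool is Schur's determinant formula, whose use for feedback loops is classical [6]. Our observation is that the two loops of the system level implementation contribute factors that cancel, up to a power of $z$. The closest antecedent we know is due to Li and Ho [7]. They test finite impulse response (FIR) state feedback implementations through a companion matrix, which is nilpotent when the affine equation holds exactly.

### A. Contributions

The parameterization and the implementations are those of [2]. For discrete time plants with no feedthrough from control to measurement, we

- prove the output feedback theorem of [2] in full, including internal stability of the implementation, without computing any closed loop map other than the response itself;
- obtain from the same argument the entire closed loop spectrum of the implementation, hidden modes included;
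- prove the state feedback theorem [2, Theorem 1] by the same method.

### B. Paper Structure

Section II fixes the model and records the determinant formula. Section III treats state feedback and then output feedback, in subsections that can be read independently, and compares the argument with earlier proofs. Section IV concludes.

## II. Preliminaries

### A. System Model

The plant is

$$
x[t+1]=Ax[t]+Bu[t]+\delta_x[t],\qquad y[t]=Cx[t]+\delta_y[t], \tag{1}
$$

with $x[t]\in\mathbb R^n$. In the notation of [2], $B=B_2$, $C=C_2$ and $D_{22}=0$. The regulated output plays no role in the theorem. A controller is a proper transfer matrix $\mathbf K$, acting by $\mathbf u=\mathbf K\mathbf y$ through a realization

$$
\xi[t+1]=A_k\xi[t]+B_ky[t],\qquad u[t]=C_k\xi[t]+D_ky[t]. \tag{2}
$$

Its *system response* is the closed loop map $\mathbf\Phi$ defined by

$$
\begin{bmatrix}\mathbf x\\ \mathbf u\end{bmatrix}
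=\mathbf\Phi\begin{bmatrix}\boldsymbol\delta_x\\ \boldsymbol\delta_y\end{bmatrix},
\qquad
\mathbf\Phi=\begin{bmatrix}\mathbf R&\mathbf N\\ \mathbf M&\mathbf L\end{bmatrix}. \tag{3}
$$

Setting $\boldsymbol\delta_y=0$ in (1) gives

$$
\mathbf R=(zI-A-B\mathbf KC)^{-1}. \tag{4}
$$

The inverse exists because $\frac1z(zI-A-B\mathbf KC)\to I$ as $z\to\infty$.

### B. Internal Stability

The controller (2) is *internally stabilizing* if the state matrix of $(\xi,x)$,

$$
A_{\rm cl}=\begin{bmatrix}A_k&B_kC\\ BC_k&A+BD_kC\end{bmatrix}, \tag{5}
$$

is stable. When the controller is a block diagram, $\xi$ collects the states of all its blocks.

This implies the input-output form of internal stability verified in [2]. Indeed, the diagrams below have no algebraic loops. Adding perturbations on any of their links therefore gives a state space system with the same state matrix $A_{\rm cl}$. If that matrix is stable, every map from a perturbation to a signal lies in $\mathcal{RH}_\infty$.

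### C. Closing a Loop Through a Delay

Let $\mathbf W=J+H(zI-F)^{-1}G$ be square, where the realization need not be minimal. Schur's formula reads

$$
\chi\left(\begin{bmatrix}F&G\\ H&J\end{bmatrix}\right)=\chi(F)\,\det(zI-\mathbf W). \tag{6}
$$

To see this, add $H(zI-F)^{-1}$ times the first block row of $\left[\begin{smallmatrix}zI-F&-G\\-H&zI-J\end{smallmatrix}\right]$ to the second. The result is block triangular, with diagonal blocks $zI-F$ and $zI-\mathbf W$.

For the matrix (5) we have $\mathbf W=A+B\mathbf KC$. By (4), every realization of every controller therefore satisfies

$$
\chi(A_{\rm cl})=\frac{\chi(A_k)}{\det\mathbf R}. \tag{7}
$$

## III. System Level Parameterization

Each implementation below is built from filters in $\mathcal{RH}_\infty$. We give the $i$th filter any realization $(F_i,G_i,H_i,J_i)$ with $F_i$ stable, for example a minimal one. We write $F=\operatorname{diag}(F_1,F_2,\dots)$ for the joint state matrix of the filters, which is stable. In view of (7), internal stability comes down to finding $\chi(A_k)$.

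### A. State Feedback

Here $C=I$ and $\delta_y=0$, and the response is the pair $\{\mathbf R,\mathbf M\}$, with $\mathbf M=\mathbf K\mathbf R$. Apart from its final formula, the following is [2, Theorem 1].

**Theorem 1.** *Consider the plant (1) under state feedback.*

*(a) A pair $\{\mathbf R,\mathbf M\}$ is the response of an internally stabilizing controller if and only if*

$$
(zI-A)\mathbf R-B\mathbf M=I,\qquad \mathbf R,\mathbf M\in\tfrac1z\mathcal{RH}_\infty. \tag{8}
$$

*(b) If (8) holds, then $\mathbf K=\mathbf M\mathbf R^{-1}$ has this response. Its implementation*

$$
\hat{\boldsymbol\delta}=\mathbf x+(I-z\mathbf R)\hat{\boldsymbol\delta},\qquad \mathbf u=z\mathbf M\hat{\boldsymbol\delta} \tag{9}
$$

*by stably realized filters $I-z\mathbf R$ and $z\mathbf M$ is internally stabilizing, with $\chi(A_{\rm cl})=z^n\chi(F)$.*

*Proof. Necessity.* The equation in (8) is the state equation. Both maps are stable because $A_{\rm cl}$ is. They are strictly proper by (4) and $\mathbf M=\mathbf K\mathbf R$.

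*Sufficiency.* By (8), $I-z\mathbf R=-A\mathbf R-B\mathbf M$ is stable and strictly proper. Hence $\mathbf R$ is invertible, and (9) has no algebraic loop and realizes $\mathbf K=\mathbf M\mathbf R^{-1}$. Equation (8) now reads $(zI-A-B\mathbf K)\mathbf R=I$, so the response of $\mathbf K$ is $\{\mathbf R,\mathbf M\}$.

The state matrix of (9) is $A_k=F+GH$, where $G=\left[\begin{smallmatrix}G_1\\G_2\end{smallmatrix}\right]$ and $H=[H_1\ \ 0]$. Since $\det(I-XY)=\det(I-YX)$,

$$
\chi(A_k)=\chi(F)\det\big(I-H(zI-F)^{-1}G\big)=\chi(F)\det(z\mathbf R).
$$

By (7), $\chi(A_{\rm cl})=z^n\chi(F)$, so $A_{\rm cl}$ is stable. ∎

### B. Output Feedback with $D_{22}=0$

We now turn to the main result. Apart from formula (12), it is [2, Theorem 2], and (11) is the block diagram of [2, Fig. 3].

**Theorem 2.** *Consider the plant (1).*

*(a) A transfer matrix $\mathbf\Phi$, partitioned as in (3), is the response of an internally stabilizing controller if and only if*

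$$
\begin{bmatrix}zI-A&-B\end{bmatrix}\mathbf\Phi=\begin{bmatrix}I&0\end{bmatrix}, \tag{10a}
$$

$$
\mathbf\Phi\begin{bmatrix}zI-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}, \tag{10b}
$$

$$
\mathbf R,\mathbf M,\mathbf N\in\tfrac1z\mathcal{RH}_\infty,\qquad \mathbf L\in\mathcal{RH}_\infty. \tag{10c}
$$

*(b) If (10) holds, then $\mathbf K=\mathbf L-\mathbf M\mathbf R^{-1}\mathbf N$ is proper and has response $\mathbf\Phi$. Its implementation*

$$
z\boldsymbol\beta=\tilde{\mathbf R}^+\boldsymbol\beta+\tilde{\mathbf N}\mathbf y,\qquad
\mathbf u=\tilde{\mathbf M}\boldsymbol\beta+\mathbf L\mathbf y \tag{11}
$$

*by a unit delay and the stably realized filters $\tilde{\mathbf R}^+=z(I-z\mathbf R)$, $\tilde{\mathbf M}=z\mathbf M$, $\tilde{\mathbf N}=-z\mathbf N$ and $\mathbf L$ is internally stabilizing, with*

$$
\chi(A_{\rm cl})=z^{2n}\chi(F). \tag{12}
$$

Both directions use one description of the response. Under a controller $\mathbf K$, the pair $(\mathbf x,\mathbf y)$ determines the other signals:

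$$
\begin{bmatrix}\boldsymbol\delta_x\\ \boldsymbol\delta_y\end{bmatrix}
=\begin{bmatrix}zI-A&-B\mathbf K\\-C&I\end{bmatrix}\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix},
\qquad
\begin{bmatrix}\mathbf x\\ \mathbf u\end{bmatrix}
=\begin{bmatrix}I&0\\0&\mathbf K\end{bmatrix}\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}.
$$

The first matrix has determinant $\det(zI-A-B\mathbf KC)\neq0$. So $\mathbf\Phi$ is the response of $\mathbf K$ if and only if

$$
\mathbf\Phi\begin{bmatrix}zI-A&-B\mathbf K\\-C&I\end{bmatrix}=\begin{bmatrix}I&0\\0&\mathbf K\end{bmatrix}. \tag{13}
$$

#### Necessity

**Lemma 1.** *The response of an internally stabilizing controller satisfies (10).*

*Proof.* Equation (10a) is the state equation, and (10b) is the first block column of (13). Since $A_{\rm cl}$ is stable, $\mathbf\Phi\in\mathcal{RH}_\infty$. By (10a) and (10b),

$$
z\mathbf R=I+A\mathbf R+B\mathbf M,\qquad z\mathbf N=A\mathbf N+B\mathbf L,\qquad z\mathbf M=\mathbf MA+\mathbf LC.
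$$

The right-hand sides lie in $\mathcal{RH}_\infty$, which gives (10c). ∎

#### Sufficiency

Assume (10). By (10a), $I-z\mathbf R=-A\mathbf R-B\mathbf M\in\frac1z\mathcal{RH}_\infty$. Thus $z\mathbf R\to I$ as $z\to\infty$, so $\mathbf R$ is invertible, and all four filters lie in $\mathcal{RH}_\infty$. The only loop in (11) passes through the delay, so (11) is a state space system of the form (2). Since

$$
zI-\tilde{\mathbf R}^+=z^2\mathbf R, \tag{14}
$$

its first equation says $z\boldsymbol\beta=-\mathbf R^{-1}\mathbf N\mathbf y$. Hence (11) realizes $\mathbf K=\mathbf L-\mathbf M\mathbf R^{-1}\mathbf N$, which is therefore proper.

**Lemma 2.** *If (10) holds, then the controller (11) has response $\mathbf\Phi$ and satisfies (12).*

*Proof.* The definition of $\mathbf K$ gives

$$
\mathbf\Phi\begin{bmatrix}-\mathbf R^{-1}\mathbf N\\ I\end{bmatrix}=\begin{bmatrix}0\\ \mathbf K\end{bmatrix}. \tag{15}
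$$

Multiplying on the left by $[\,zI-A\ \ {-B}\,]$ and using (10a), we get $\mathbf R^{-1}\mathbf N=B\mathbf K$. So (15) is the second block column of (13). The first block column is (10b). Hence $\mathbf K$ has response $\mathbf\Phi$, and (7) holds with the given $\mathbf R$.

Number the filters in the order $\tilde{\mathbf R}^+,\tilde{\mathbf M},\tilde{\mathbf N},\mathbf L$, and list their states before $\beta$. The state matrix of (11) is then

$$
A_k=\begin{bmatrix}F&G\\H&J_1\end{bmatrix},\qquad
G=\begin{bmatrix}G_1\\G_2\\0\\0\end{bmatrix},\qquad
H=\begin{bmatrix}H_1&0&H_3&0\end{bmatrix}.
$$

As $F$ is block diagonal, $J_1+H(zI-F)^{-1}G=\tilde{\mathbf R}^+$. By (7), (6) and (14),

$$
\chi(A_{\rm cl})=\frac{\chi(A_k)}{\det\mathbf R}
=\frac{\chi(F)\det(z^2\mathbf R)}{\det\mathbf R}
=z^{2n}\chi(F). \qquad ∎
$$

#### Summary

Lemma 1 is the "only if" part of (a). Since $F$ is stable, (12) shows that $A_{\rm cl}$ is stable, so Lemma 2 gives (b) and the "if" part of (a). This proves Theorem 2. By Section II-B, all maps from perturbations to internal signals are stable, including the sixteen tabulated in [2].

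**Remark 1.** The standing assumption of [2], that the plant and controller realizations are stabilizable and detectable, was not used. It follows from (10), with (11) as the controller, because an uncontrollable or unobservable eigenvalue of either realization is also an eigenvalue of (5).

Every other stabilizable and detectable realization of $\mathbf K$ is internally stabilizing as well. By the Kalman decomposition, all such realizations give $\chi(A_k)$ the same roots in $|z|\ge1$, with multiplicities. By (7), the same is then true of $\chi(A_{\rm cl})$.

**Remark 2.** If $\mathbf\Phi$ is FIR and the filters are realized by shift registers, then $F$ is nilpotent, and by (12) so is $A_{\rm cl}$. Without disturbances, the plant and every register of the controller reach zero in finitely many steps from any initial condition.

### C. Comparison with Earlier Proofs

The theorem makes three claims, and we compare the proofs claim by claim.

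*The equations are necessary.* In [2] they are checked against a realization of the closed loop, by a calculation left to the reader. Tseng [5, proof of Corollary 5] reads them off a $3\times3$ block inverse and deduces strict properness as in Lemma 1. The $2\times2$ loop matrix in (13) also occurs in his proof. We claim nothing new for this step.

*The controller has the prescribed response.* In [2] this is part of the elimination that produces the table of closed loop maps. In [5] the formula for $\mathbf K$ comes from block inversion, with the maps to $\mathbf y$ as auxiliary unknowns. Here it takes one left multiplication of (15). That identity is a form of the Rosenbrock representation of the controller, which [2] records in a remark after its proof.

*The implementation is internally stabilizing.* This is the main saving. The proof in [2] needs a reduction to four perturbations, the derivation of sixteen transfer matrices, and an input-output criterion for internal stability. The criterion of [4, Theorem 1] applies to (11) only after that realization has been shown to be stabilizable and detectable. The proof of [5, Corollary 5] treats $\mathbf K$ as a single block and accounts for nine maps, none of which involves $\boldsymbol\beta$, so (11) requires a further argument. Here the claim follows from two applications of (6), which cover all modes and all links at once.

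## IV. Conclusion

For discrete time plants with no feedthrough from control to measurement, the system level parameterization follows from the block identity (13) and Schur's formula (6). The identity matches controllers with responses. The formula shows that the controller's internal loop supplies the factor $\det\mathbf R$ that the loop through the plant removes. What remains is the characteristic polynomial of the filters times a power of $z$, so the implementation is internally stabilizing.
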